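\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\etal}{\textit{et al}.\ }

\title{Consistency of Robust Principal Component Analysis\\ by Sign Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bai and Feng (2019) proved that Bounded Principal Component Pursuit
consistently estimates a low-rank matrix observed with independent, median-zero
and possibly fat-tailed errors. We give a short, self-contained proof. The errors
are exchanged for random signs one entry at a time, after which the textbook bound
on the norm of a sign matrix suffices. The proof needs no dual certificate, no
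localization and no theorem on empirical processes. Under the original hypotheses
it yields the square of the original error bound.
\end{abstract}

\section{Introduction}

Large data matrices are often driven by a few common components, such as the risk
factors behind asset returns or the fixed background of a video. Recovering these
components is harder when every observation is noisy and the noise may have no
moments.

Specifically, suppose we observe the $N\times T$ matrix
\begin{equation}\label{model}
Y=L_0+Z_0,
\end{equation}
where $L_0$ has rank $r\geq 1$ and the entries of $Z_0$ are independent with median
zero. Bai and Feng (2019) proposed the \textit{Bounded Principal Component Pursuit}
(BPCP) estimator
\begin{equation}\label{bpcp}
\hat L\in\arg\min_{\|L\|_\infty\leq\alpha}\ \|L\|_*+\lambda\|Y-L\|_1,
\end{equation}
with tuning parameters $\lambda$ and $\alpha$ depending on $N$ and $T$. Their main
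theorem, restated below as Theorem \ref{thm2}, gives a rate at which
$\|\hat L-L_0\|_F^2/(NT)$ tends to zero. Their proof splits $Z_0$ into small and
large entries and builds a dual certificate from a golfing scheme and a Neumann
series, following Cand\`es \etal(2011) and Ganesh \etal(2010). It also imports
three inequalities on randomly sampled matrices.

We prove the theorem by a different route. Comparing the objective function at
$\hat L$ and at $L_0$ bounds the estimation error in terms of one nonnegative random
variable $R$, a maximum of the noise contribution \textit{minus the nuclear norm
penalty}. Replacing each entry's contribution by a linear function with a random
sign can only increase the mean of this maximum. Once all entries are replaced, the
maximum is exactly zero unless the sign matrix has an unusually large operator norm.
Hence $\E R$ is exponentially small, and Markov's inequality finishes the proof.

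This paper belongs to a line of work that analyzes robust low-rank estimators
without dual certificates. The closest is Feng (2021), on panel quantile regression,
whose estimator reduces to \eqref{bpcp} at the median when there are no covariates.
For fixed rank, $\alpha\geq1$ and $\lambda\asymp(N\vee T)^{-1/2}$, the low-rank term
in his mean squared error bound has order $\alpha^4r\log(NT)/(N\wedge T)$. He first
shows that the error lies in a cone, then uses convexity to restrict it to a sphere
(compare van de Geer, 2007), and then bounds the expected loss and an empirical
process on the resulting set. Elsener and van de Geer (2018) and Alquier
\etal(2019) treat the absolute loss with randomly sampled entries, using
symmetrization, contraction, concentration of suprema and peeling. For symmetric
errors, d'Orsi \etal(2021) obtain optimal rates with the Huber loss in place of the
absolute loss. Our proof shares with this literature a quadratic lower bound on the
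expected loss, a standard nuclear norm inequality and a bound on the norm of a
random matrix. It dispenses with the cone, the sphere, peeling and concentration of
suprema. Symmetrization and contraction give way to the sum of two scalar
inequalities, \eqref{tent} and \eqref{lip} below.

The argument also draws on learning theory. Keeping a negative term inside a
supremum instead of localizing is the idea behind the offset complexities of Liang
\etal(2015). Changing one coordinate at a time is the usual way to prove contraction
inequalities; see Ledoux and Talagrand (1991), Meir and Zhang (2003) and Maurer
(2016). Up to constants, our Lemma \ref{lem1} could be obtained from such an
inequality and symmetrization. Our direct proof of it evaluates the loss at a point
defined by a difference of two maxima, the formula used by the minimax forecaster of
Cesa-Bianchi \etal(1997) as presented in Cesa-Bianchi and Shamir (2011).

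Section \ref{sec2} develops the replacement device, and Section \ref{sec3} derives a
deterministic bound from the optimality of $\hat L$. Section \ref{sec4} combines
them to prove the main theorems, and Section \ref{sec5} offers closing comments. The
Appendix proves the standard estimate for sign matrices, so no step depends on a
cited result.

\subsection*{Notation}
We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the operator, nuclear and
Frobenius norms, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the entrywise $\ell_1$
and maximum norms. The transpose of $A$ is $A^*$, and
$\langle A,B\rangle=\sum_{i,t}A_{it}B_{it}$. Recall that
$\langle A,B\rangle\leq\|A\|\,\|B\|_*$ and
$\|A\|_*\leq\sqrt{\operatorname{rank}(A)}\,\|A\|_F$. The symbols $\wedge$ and $\vee$
stand for minimum and maximum. Positive sequences satisfy $x\asymp y$ if their ratio
stays between two positive constants. Finally, $\Xi=(\xi_{it})$ is an $N\times T$
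matrix of independent, uniformly distributed signs $\pm1$, independent of $Z_0$.

\section{A Replacement Device}\label{sec2}

We start from the conditions that Bai and Feng (2019) place on the errors.

\begin{assumption}\label{ass1}
a) $L_0$ and $Z_0$ are independent. b) The entries $Z_{0,it}$ are mutually
independent and have median zero. c) Their densities $f_{it}$, taken over all
$i,t,N,T$, form a family that is equicontinuous at $0$ and satisfies
$\inf f_{it}(0)>0$.
\end{assumption}

By part c), there is a constant $b>0$, not depending on $i,t,N,T$, such that
\begin{equation}\label{dens}
f_{it}\geq b\quad\text{on }[-b,b].
\end{equation}
A density integrates to one, so $2b^2\leq1$. Set
\[
a=2(\alpha\vee1),\qquad \kappa=b^2/a,\qquad
K=\{X\in\mathbb{R}^{N\times T}:\|X\|_\infty\leq a\},
\]
and define the independent random functions
\begin{equation}\label{g}
g_{it}(u)=|Z_{0,it}|-|Z_{0,it}-u|+\kappa u^2,\qquad |u|\leq a.
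\end{equation}
We need two facts about them.
\begin{enumerate}
\item \textit{$g_{it}$ is $2$-Lipschitz}, because $1+2\kappa a=1+2b^2\leq2$. Since
$g_{it}(0)=0$, it is also bounded by $2a$, whatever the tails of $Z_{0,it}$.

\item \textit{$\E g_{it}(u)\leq0$ for every $u\in[-a,a]$.} For $u\geq0$, take
expectations in the identity
$|z-u|-|z|=\int_0^u\big(2\cdot\mathbf{1}(z\leq s)-1\big)ds$ (see Knight, 1998). The
zero median and \eqref{dens} give
\[
\E\big(|Z_{0,it}-u|-|Z_{0,it}|\big)=2\int_0^uP(0<Z_{0,it}\leq s)\,ds
\geq2\int_0^u b\,(s\wedge b)\,ds\geq\kappa u^2,
\]
where the last step uses $s\wedge b\geq bs/a$ for $s,b\in[0,a]$. For $u<0$, apply
this to $-Z_{0,it}$.
\end{enumerate}

These facts allow us to replace $g_{it}(u)$ by $2\xi_{it}u$ inside an expected
maximum.

\begin{lem}\label{lem1}
Under Assumption \ref{ass1} b) and c), every nonrandom continuous function
$F:K\to\mathbb{R}$ satisfies
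\[
\E\max_{X\in K}\Big\{F(X)+\sum_{i,t}g_{it}(X_{it})\Big\}
\leq\E\max_{X\in K}\big\{F(X)+2\langle\Xi,X\rangle\big\}.
\]
\end{lem}

\begin{proof}
Fix one entry $(i,t)$ and a nonrandom continuous $G:K\to\mathbb{R}$. Let
\[
A_\pm=\max_{X\in K}\{G(X)\pm2X_{it}\},\qquad c=(A_+-A_-)/4.
\]
The two functions being maximized differ by at most $4a$, so $|c|\leq a$. For every
$X\in K$, the definition of $A_\pm$ and fact 1 give, respectively,
\begin{align}
G(X)&\leq(A_+-2X_{it})\wedge(A_-+2X_{it})
      =\tfrac12(A_++A_-)-2|X_{it}-c|,\label{tent}\\
g_{it}(X_{it})&\leq g_{it}(c)+2|X_{it}-c|.\label{lip}
\end{align}
The sum of the right-hand sides does not depend on $X$. Since $c$ is nonrandom,
fact 2 gives $\E g_{it}(c)\leq0$, and therefore
\begin{equation}\label{one}
\E\max_{X\in K}\{G(X)+g_{it}(X_{it})\}\leq\tfrac12(A_++A_-)
=\E\max_{X\in K}\{G(X)+2\xi_{it}X_{it}\}.
\end{equation}

Now replace the $NT$ terms $g_{it}(X_{it})$ by $2\xi_{it}X_{it}$ one after another.
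At entry $(i,t)$, condition on the errors and signs of all other entries, and let
$G$ be $F$ plus the other $NT-1$ terms in their current form. By independence and
\eqref{one}, no replacement decreases the expected maximum.
\end{proof}

\section{Optimality Condition}\label{sec3}

Let $L_0=U\Sigma V^*$ be a singular value decomposition in which $U$ and $V$ have
$r$ columns. The second assumption of Bai and Feng (2019) concerns this matrix. We
state all of it, although only the bound on $\|L_0\|_\infty$ will be used.

\begin{assumption}\label{ass2}
For some constant $C$, the following hold with probability tending to one:
$\|L_0\|_\infty\leq\alpha$, every row of $U$ has squared length at most $C\mu r/N$,
and every row of $V$ has squared length at most $C\mu r/T$. The numbers $\mu$, $r$
and $\alpha$ may vary with $N$ and $T$.
\end{assumption}

The errors enter our bound only through
\begin{equation}\label{R}
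R=\max_{X\in K}\Big\{\sum_{i,t}g_{it}(X_{it})-\frac{\|X\|_*}{\lambda}\Big\}.
\end{equation}
Taking $X=0$ shows that $R\geq0$.

\begin{lem}\label{lem2}
If $\|L_0\|_\infty\leq\alpha$, then every solution of \eqref{bpcp} satisfies
\[
\|\hat L-L_0\|_F^2\leq\frac{8r+2\kappa\lambda^2R}{\kappa^2\lambda^2}.
\]
\end{lem}

\begin{proof}
Let $H=\hat L-L_0$, which lies in $K$. Following Recht \etal(2010), put
$H'=(I-UU^*)H(I-VV^*)$. The matrix $H-H'=UU^*H+(I-UU^*)HVV^*$ is an orthogonal
projection of $H$ and has rank at most $2r$, so $\|H-H'\|_*\leq\sqrt{2r}\,\|H\|_F$.
The row and column spaces of $H'$ are orthogonal to those of $L_0$, so
$\|L_0+H'\|_*=\|L_0\|_*+\|H'\|_*$. Two uses of the triangle inequality give
\begin{equation}\label{nuc}
\|L_0+H\|_*\geq\|L_0\|_*+\|H'\|_*-\|H-H'\|_*
\geq\|L_0\|_*+\|H\|_*-\sqrt{8r}\,\|H\|_F.
\end{equation}
Consequently,
\begin{align*}
\kappa\|H\|_F^2
&=\sum_{i,t}g_{it}(H_{it})+\|Z_0-H\|_1-\|Z_0\|_1
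   &&\text{by \eqref{g}}\\
&\leq\sum_{i,t}g_{it}(H_{it})+\frac{\|L_0\|_*-\|L_0+H\|_*}{\lambda}
   &&\text{as $L_0$ is feasible in \eqref{bpcp}}\\
&\leq R+\frac{\sqrt{8r}}{\lambda}\|H\|_F
   &&\text{by \eqref{nuc} and \eqref{R}.}
\end{align*}
The last term is at most $\frac{\kappa}{2}\|H\|_F^2+\frac{4r}{\kappa\lambda^2}$.
Rearranging proves the lemma.
\end{proof}

\section{Main Results}\label{sec4}

To bound $R$ we use a standard estimate, proved in the Appendix.

\begin{lem}\label{lem3}
$P\big(\|\Xi\|>6\sqrt{N+T}\big)\leq e^{-2(N+T)}$.
\end{lem}

The three lemmas give a finite-sample bound.

\begin{thm}\label{thm1}
Let Assumption \ref{ass1} b) and c) hold, and let $0<\lambda\leq1/(12\sqrt{N+T})$.
With probability at least $1-e^{-(N+T)}-P(\|L_0\|_\infty>\alpha)$, every solution of
\eqref{bpcp} satisfies
\begin{equation}\label{finite}
\frac{1}{NT}\|\hat L-L_0\|_F^2\leq
\frac{36}{b^4}\cdot\frac{(\alpha\vee1)^2\,r}{\lambda^2NT}.
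\end{equation}
\end{thm}

\begin{proof}
Write $n=N+T$. Lemma \ref{lem1} with $F(X)=-\|X\|_*/\lambda$ gives
\[
\E R\leq\E\max_{X\in K}\Big\{2\langle\Xi,X\rangle-\frac{\|X\|_*}{\lambda}\Big\}.
\]
The maximum on the right never exceeds $2aNT$. It is zero when
$\|\Xi\|\leq6\sqrt n$, since then
$2\langle\Xi,X\rangle\leq12\sqrt n\,\|X\|_*\leq\|X\|_*/\lambda$. Thus
$\E R\leq2aNTe^{-2n}$ by Lemma \ref{lem3}. As $R\geq0$, Markov's inequality yields
\[
P(2\kappa\lambda^2R>1)\leq4b^2\lambda^2NTe^{-2n}\leq ne^{-2n}\leq e^{-n}.
\]
When $2\kappa\lambda^2R\leq1$ and $\|L_0\|_\infty\leq\alpha$, Lemma \ref{lem2} gives
$\|\hat L-L_0\|_F^2\leq9r/(\kappa\lambda)^2$, which is \eqref{finite}.
\end{proof}

Theorem 1 of Bai and Feng (2019) follows by substituting their rates. Their
hypotheses also fix two parameters of the dual certificate, $\varepsilon$ and $j_0$.
These restrict neither the model nor the estimator, so we omit them.

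\begin{thm}\label{thm2}
Let Assumptions \ref{ass1} and \ref{ass2} hold. Suppose that $N\asymp T$,
$\mu>\log N$, $\mu^{11/3}r^3=o(N^{1/3})$, $\alpha\mu r=o(N^{1/3})$,
$\delta\asymp\mu r/N^{1/3}$ and $\lambda\asymp\mu^{1/3}/N^{2/3}$. Then
\[
\rho\equiv\big(\alpha\vee(\mu^{8/3}r^2)\big)\delta
\asymp\frac{(\alpha\mu r)\vee(\mu^{11/3}r^3)}{N^{1/3}}\to0,
\]
and for some constant $C>0$,
\[
P\Big(\frac{1}{NT}\|\hat L-L_0\|_F^2\leq C\rho\Big)\to1.
\]
The same conclusion holds with $\rho^2$ in place of $\rho$.
\end{thm}

\begin{proof}
The rate conditions give $\rho\to0$ and $\mu=o(N^{1/11})$. Hence
$\lambda\sqrt{N+T}\asymp\mu^{1/3}N^{-1/6}\to0$, and Theorem \ref{thm1} applies for
large $N$. By Assumption \ref{ass2}, \eqref{finite} holds with probability tending
to one. Since $\mu,r\geq1$ for large $N$, its right-hand side has order
\[
\frac{(\alpha\vee1)^2\,r}{(\mu N)^{2/3}}
\asymp\frac{\big((\alpha\vee1)\delta\big)^2}{\mu^{8/3}r}\leq\rho^2,
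\]
and eventually $\rho^2\leq\rho$.
\end{proof}

\begin{rem}
The variable $R$ does not involve $L_0$. This is why the proof uses neither
incoherence nor the independence of $L_0$ and $Z_0$. The condition $N\asymp T$ enters
only in the final substitution.
\end{rem}

\begin{rem}
At $\lambda=1/(12\sqrt{N+T})$, the bound \eqref{finite} has order
$(\alpha\vee1)^2r/(N\wedge T)$. For square matrices, this is the order that d'Orsi
\etal(2021) obtain with the Huber loss and symmetric errors. For given $\alpha$ and
$\lambda$ the bound is linear in $r$. This agrees with the simulations in Bai and
Feng (2019, Table 1), where the error grows roughly in proportion to the rank.
\end{rem}

\section{Conclusion}\label{sec5}

The consistency of BPCP rests on two properties of the absolute loss at a single
entry: it is Lipschitz, and its expected increase away from the median is at least
quadratic on a bounded interval. Together they let random signs stand in for the
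errors, and the nuclear norm penalty then absorbs the signs. The constraint
$\|L\|_\infty\leq\alpha$ is what keeps the estimation error in a bounded interval,
so the argument does not cover unconstrained Principal Component Pursuit.

\appendix
\section*{Appendix}
\subsection*{Proof of Lemma \ref{lem3}}

This is the usual net argument; see Vershynin (2018, Section 4.4). In
$\mathbb{R}^d$, take a maximal set $\mathcal N_d$ of unit vectors whose pairwise
distances exceed $1/4$. The balls of radius $1/8$ around these vectors are disjoint
and lie in a ball of radius $9/8$, so $|\mathcal N_d|\leq9^d$. By maximality, the
leading singular vectors $u,v$ of $\Xi$ lie within $1/4$ of some
$x\in\mathcal N_N$ and $y\in\mathcal N_T$. Then
\[
x^*\Xi y=u^*\Xi v-(u-x)^*\Xi v-x^*\Xi(v-y)\geq\tfrac12\|\Xi\|.
\]
For fixed unit vectors $x,y$ and $s>0$, Markov's inequality and
$\cosh w\leq e^{w^2/2}$ give
\[
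P(x^*\Xi y>s)\leq e^{-s^2}\prod_{i,t}\cosh(sx_iy_t)\leq e^{-s^2/2}.
\]
Take $n=N+T$ and $s=3\sqrt n$. A union bound over $\mathcal N_N\times\mathcal N_T$
gives $P(\|\Xi\|>6\sqrt n)\leq9^ne^{-9n/2}\leq e^{-2n}$. \qed

\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}

\item Alquier, P., V. Cottet and G. Lecu\'e (2019). Estimation bounds and sharp
oracle inequalities of regularized procedures with Lipschitz loss functions.
\textit{Annals of Statistics} 47, 2117--2144.

\item Bai, J. and J. Feng (2019). Robust principal component analysis with
non-sparse errors. arXiv:1902.08735.

\item Cand\`es, E. J., X. Li, Y. Ma and J. Wright (2011). Robust principal component
analysis? \textit{Journal of the ACM} 58(3), article 11.

\item Cesa-Bianchi, N., Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire and
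M. K. Warmuth (1997). How to use expert advice. \textit{Journal of the ACM} 44,
427--485.

\item Cesa-Bianchi, N. and O. Shamir (2011). Efficient transductive online learning
via randomized rounding. arXiv:1106.2429.

\item d'Orsi, T., C.-H. Liu, R. Nasser, G. Novikov, D. Steurer and S. Tiegel (2021).
Consistent estimation for PCA and sparse regression with oblivious outliers.
arXiv:2111.02966.

\item Elsener, A. and S. van de Geer (2018). Robust low-rank matrix estimation.
\textit{Annals of Statistics} 46, 3481--3509.

\item Feng, J. (2021). Regularized quantile regression with interactive fixed
effects. arXiv:1911.00166, version of March 2021.

\item Ganesh, A., J. Wright, X. Li, E. J. Cand\`es and Y. Ma (2010). Dense error
correction for low-rank matrices via principal component pursuit. arXiv:1001.2362.

\item Knight, K. (1998). Limiting distributions for $L_1$ regression estimators
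under general conditions. \textit{Annals of Statistics} 26, 755--770.

\item Ledoux, M. and M. Talagrand (1991). \textit{Probability in Banach Spaces}.
Springer.

\item Liang, T., A. Rakhlin and K. Sridharan (2015). Learning with square loss:
localization through offset Rademacher complexity. arXiv:1502.06134.

\item Maurer, A. (2016). A vector-contraction inequality for Rademacher
complexities. arXiv:1605.00251.

\item Meir, R. and T. Zhang (2003). Generalization error bounds for Bayesian mixture
algorithms. \textit{Journal of Machine Learning Research} 4, 839--860.

\item Recht, B., M. Fazel and P. A. Parrilo (2010). Guaranteed minimum-rank
solutions of linear matrix equations via nuclear norm minimization.
\textit{SIAM Review} 52, 471--501.

\item van de Geer, S. (2007). On non-asymptotic bounds for estimation in generalized
linear models with highly correlated design. \textit{IMS Lecture Notes--Monograph
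Series} 55, 121--134.

\item Vershynin, R. (2018). \textit{High-Dimensional Probability}. Cambridge
University Press.

\end{list}
\endgroup
\end{document}
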